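# Inexact Preconditioned Proximal Barzilai–Borwein Methods for Multiobjective Composite Optimization: Sharp Rates, a Tolerance Threshold and the Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned proximal Barzilai–Borwein method of Chen and Yang obtains a common descent direction from a dual problem over the simplex. Superlinear convergence is known when this problem is solved exactly and unit steps are assumed. For their inexact stopping test with a fixed tolerance $\epsilon$, only a linear rate is known. We ask how large $\epsilon$ may be before fast convergence is lost. Let $\sigma$ be the Armijo parameter, and let the preconditioner satisfy a Dennis–Moré condition. For two objectives, convergence is two-step superlinear if $\epsilon<(1-2\sigma)/(2-2\sigma)$, and can be linear for every larger tolerance. With three objectives it can be linear for every $\epsilon>0$, and with five it can be arbitrarily slow. One further test, which uses only quantities already computed, restores the threshold for any number of objectives. With this test we also find the exact worst-case convergence factor above the threshold. It depends only on $\epsilon$ and the line search parameters. Finally, we verify the hypotheses from arbitrary starting points for a lagged Hessian and for a single BFGS matrix.

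**Keywords** Multiobjective optimization · Preconditioning · Inexact solution · Superlinear convergence

**Mathematics Subject Classification** 90C29 · 90C30 · 90C53

## 1 Introduction

This paper is concerned with the multiobjective composite problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F_i:=f_i+g_i,\quad i=1,\dots,m, \tag{MCOP}$$
where each $f_i$ is twice continuously differentiable and each $g_i$ is proper, convex and lower semicontinuous.

Descent methods for such problems decrease every objective at every iteration. Fliege and Svaiter [12] developed the steepest descent method, and Tanabe et al. [17] its proximal counterpart. Newton and quasi-Newton methods converge superlinearly [5, 11, 16], but they keep one matrix for each objective. A single common matrix makes the subproblem cheaper [6, 14]. However, Chen et al. [6, Example 2] showed that the componentwise Armijo rule may then reject the unit step, and they obtained superlinear convergence by giving up monotonicity. Chen et al. [7] kept monotonicity and combined the common matrix with objective-wise Barzilai–Borwein scalings.

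Recently, Chen and Yang [8] extended this strategy to (MCOP). They proved superlinear convergence for exact subproblem solutions, assuming that unit steps are eventually accepted [8, Theorem 3.1]. They also introduced a stopping test for the dual subproblem with a fixed relative tolerance $\epsilon$. For a subspace method built on this test, they proved a linear rate whose factor depends on the problem and on the safeguards. Relative stopping rules go back to [12], and a recent first-order treatment is given in [10].

This raises a natural question: *how inexactly can the dual subproblem be solved without losing the benefit of a second-order preconditioner?* Inexact Newton theory [9, 15] suggests driving the tolerance to zero. That theory does not settle the question, for two reasons.

- The error lies in the weights of the objectives, not in the proximal step for given weights. A wrong weight aims the step at a different Pareto solution, which need not be harmful.
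- The scalings are measured along the previous step. They may be wrong for the current step, so acceptance of the unit step cannot be taken for granted.

Let $\sigma$ and $\gamma$ be the Armijo and backtracking parameters, and put
$$\bar t:=2(1-\sigma)(1-\epsilon),\qquad t_\epsilon:=\max\{\gamma^j:\ j=0,1,\dots,\ \gamma^j<\bar t\,\},\qquad \epsilon^*:=\frac{1-2\sigma}{2-2\sigma}. \tag{1}$$
Thus $t_\epsilon=1$ if and only if $\epsilon<\epsilon^*$. Our contributions are as follows.

(i) For $m=2$ and every fixed $\epsilon<\epsilon^*$, the test of [8] gives two-step superlinear convergence. For general $m$, we add a complementarity test and prove that the convergence factor is at most $1-t_\epsilon$, for every $\epsilon\in[0,1)$ (Theorem 3.1). We assume neither unit steps, nor convexity of the individual $f_i$, nor uniqueness of multipliers.

(ii) Unless $\bar t$ is a power of $\gamma$, the factor $1-t_\epsilon$ is attained. The example has two quadratic objectives and a warm-started projected gradient dual solver (Theorem 4.1).

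(iii) The additional test cannot be omitted when $m\ge3$. Without it, convergence can be linear for every $\epsilon>0$ (Proposition 4.1). For $m\ge5$, no factor below one is valid for all problems (Theorem 4.2).

(iv) For strongly convex problems with a unique multiplier at the limit, the hypotheses hold from any starting point if the preconditioner is a lagged Hessian. They also hold for a single BFGS matrix if the Hessians are Hölder continuous and the $g_i$ are semialgebraic (Theorem 5.1).

Section 2 states the method and the two tests. Section 3 proves the local rate, and Section 4 shows that it is sharp. Section 5 treats the choice of preconditioner, and Section 6 concludes.

## 2 Preliminaries and Related Algorithms

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, and $\|d\|_B^2=\langle d,Bd\rangle$. The symbol $\preceq$ denotes the componentwise order for vectors and the semidefinite order for matrices. Quotients of vectors are componentwise. The letters $c$ and $C$ denote positive constants independent of $k$.

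Let $D:=\bigcap_i\operatorname{dom}g_i\ne\emptyset$. For $w\in\mathbb R^m_+$, put $f_w:=\sum_iw_if_i$. The functions $g_w$ and $F_w$ are defined in the same way on $D$, and equal $+\infty$ outside $D$.

A point $x^*\in D$ is a *Pareto solution* if $F(x)\preceq F(x^*)$ implies $F(x)=F(x^*)$. A vector $w\in\Delta_m$ is a *multiplier* at $x^*$ if $-\nabla f_w(x^*)\in\partial g_w(x^*)$.

The *convergence factor* of a sequence $x^k\to x^*$ is $\limsup_k\|x^k-x^*\|^{1/k}$. The convergence is *two-step superlinear* if $\|x^{k+2}-x^*\|/\|x^k-x^*\|\to0$.

### 2.2 Preconditioned proximal Barzilai–Borwein direction

Define
$$\ell_i(x;d):=\langle\nabla f_i(x),d\rangle+g_i(x+d)-g_i(x).$$
The subproblem of [8] is
$$\min_d\ \max_{i\in[m]}\ \frac{\ell_i(x^k;d)}{\alpha_i^k}+\frac12\|d\|_{B_k}^2, \tag{2}$$
where $B_k\succ0$. With $s_{k-1}=x^k-x^{k-1}$ and $y_i^{k-1}=\nabla f_i(x^k)-\nabla f_i(x^{k-1})$, the scaling $\alpha_i^k$ is the projection onto $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ of
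$$\frac{\langle s_{k-1},y_i^{k-1}\rangle}{\|s_{k-1}\|_{B_k}^2}\quad\text{if }\langle s_{k-1},y_i^{k-1}\rangle\ge0,\qquad \frac{\|y_i^{k-1}\|}{\|B_ks_{k-1}\|}\quad\text{otherwise.} \tag{3}$$

A dual solver for (2) produces vectors $\lambda\in\Delta_m$, together with the proximal steps for the weights $\lambda/\alpha^k$. We call $(\lambda^k,d^k)$ a *trial pair* if $\lambda^k\in\Delta_m$, $z^k:=x^k+d^k\in D$, and
$$-\nabla f_{w^k}(x^k)-B_kd^k\in\partial g_{w^k}(z^k),\qquad w^k:=\lambda^k/\alpha^k. \tag{4}$$
Write $\ell_i^k:=\ell_i(x^k;d^k)$. The subgradient inequality for (4), evaluated at $x^k$, bounds the predicted decrease from below:
$$\pi_k:=-\sum_iw_i^k\ell_i^k\ \ge\ \|d^k\|_{B_k}^2. \tag{5}$$

### 2.3 Inexact solutions

Fix $\epsilon\in[0,1)$ and $\Gamma\ge1$. We consider the tests
$$\ell_i^k\le-(1-\epsilon)\,\alpha_i^k\pi_k\quad\text{for all }i\in[m], \tag{T1}$$
$$\ell_i^k\ge-\Gamma\,\alpha_i^k\pi_k\quad\text{for all }i\text{ with }\lambda_i^k>0. \tag{T2}$$

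Test (T1) is condition (46) of [8], with the linear operator absorbed into $g_i$ and with preconditioner $B_k$. It bounds the Frank–Wolfe gap of the dual problem. Test (T2) bounds the corresponding away gap; compare [13].

By the optimality conditions of (2), an exact primal–dual solution passes both tests with $\epsilon=0$ and $\Gamma=1$. Under (T1), all $\ell_i^k$ are nonpositive, so
$$\lambda_i^k|\ell_i^k|\le\alpha_i^k\pi_k. \tag{6}$$
Hence (T2) only restricts objectives with $0<\lambda_i^k<1/\Gamma$.

**Algorithm 1** (Inexact preconditioned proximal Barzilai–Borwein method).

*Data:* $x^0\in D$, $x^{-1}\ne x^0$, $B_0\succ0$, $\sigma,\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Compute $\alpha^k$ by (3).
2. Find a trial pair satisfying (T1), and also (T2) if that test is in force. Stop if $d^k=0$.
3. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$F_i(x^k+td^k)-F_i(x^k)\le\sigma t\,\ell_i^k\quad\text{for all }i\in[m]. \tag{7}$$
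4. Set $x^{k+1}=x^k+t_kd^k$ and choose $B_{k+1}\succ0$.

We consider only infinite runs. Objective $i$ *accepts* $t$ if its inequality in (7) holds, and *rejects* $t$ otherwise. If $F_i$ is a quadratic with positive curvature along $d^k$, it accepts exactly the steps
$$t\le\frac{2(1-\sigma)|\ell_i^k|}{\langle d^k,\nabla^2f_i\,d^k\rangle}. \tag{8}$$

**Lemma 2.1.** *Suppose that $\|\nabla^2f_i\|\le L$ on $[x^k,z^k]$ for all $i$. Then*
$$t_k\ge\min\Big\{1,\ \frac{\gamma\,\bar t\,\alpha_{\min}\pi_k}{L\|d^k\|^2}\Big\}. \tag{9}$$
*If objective $j$ rejects the unit step, then*
$$(1-\epsilon)\alpha_{\min}\pi_k\le|\ell_j^k|\le\frac{L\|d^k\|^2}{2(1-\sigma)}. \tag{10}$$

*Proof.* By convexity of $g_i$, we have $F_i(x^k+td^k)-F_i(x^k)\le t\ell_i^k+\frac L2t^2\|d^k\|^2$ for $t\in(0,1]$. Thus objective $i$ accepts $t$ whenever $Lt\|d^k\|^2\le2(1-\sigma)|\ell_i^k|$. Both assertions now follow from (T1). ∎

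**Remark 2.1.** Test (T2) does not force exact solution. Suppose that the dual gradient $-(\ell_i/\alpha_i^k)_i$ is continuous in $\lambda$. Suppose also that projected gradient iterates, with stepsizes $h$ bounded away from zero, converge to a dual solution with predicted decrease $\bar\pi>0$. If $\epsilon>0$ and $\Gamma>1$, both tests hold after finitely many iterations.

Indeed, continuity gives (T1), and it gives (T2) for the indices with $\ell_i/\alpha_i^k\to-\bar\pi$. The update has the form $\lambda_i^+=\max\{0,\lambda_i+h(\ell_i/\alpha_i^k-\vartheta)\}$. Any coordinate with a positive limit shows that $\vartheta\to-\bar\pi$. The remaining indices have $\lim\ell_i/\alpha_i^k<-\bar\pi$, so their coordinates vanish after finitely many updates. This is the usual identification argument [3].

## 3 Local convergence of the inexact method

### 3.1 Assumptions and auxiliary results

**Assumption 1.**

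(a) The sequence $\{x^k\}$ converges to some $x^*$.

(b) There are $a,b>0$ with $aI\preceq B_k\preceq bI$ for all $k$.

(c) The smallest eigenvalue of $\nabla^2f_{w^k}(x^*)$ has a positive lower limit.

(d) $\|(B_k-\nabla^2f_{w^k}(x^*))d^k\|=o(\|d^k\|)$.

(e) For all $i$ and all large $k$, $\langle s_{k-1},y_i^{k-1}\rangle\le\alpha_{\max}\|s_{k-1}\|_{B_k}^2$.

Conditions (a), (c) and (d) correspond to hypotheses of [8, Theorem 3.1], and (b) is assumed in [8, Proposition 3.1]. Condition (e) says that the upper safeguard is eventually inactive. Given (a) and (b), it holds whenever $\alpha_{\max}>\max_i\|\nabla^2f_i(x^*)\|/a$. By (3), it implies
$$\alpha_i^k\|s_{k-1}\|_{B_k}^2\ge\langle s_{k-1},y_i^{k-1}\rangle\quad\text{for all large }k. \tag{11}$$

Throughout this section Assumption 1 holds, $e^k:=x^k-x^*$ and $H_i:=\nabla^2f_i(x^*)$.

**Lemma 3.1.** *We have $x^*\in D$, $F(x^*)\preceq F(x^k)$, $e^k\ne0$, $\inf_kt_k>0$ and $d^k\to0$.*

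*Proof.* Every $F_i(x^k)$ is strictly decreasing in $k$, and $F_i$ is lower semicontinuous. This gives the first three assertions.

Each $g_i$ has an affine minorant, and $g_i(x^k)\le F_i(x^0)-f_i(x^k)$ is bounded above. Hence $a\|d^k\|^2\le\pi_k\le C(1+\|d^k\|)$, so $\{d^k\}$ is bounded. Lemma 2.1 therefore applies with one constant $L$ for all $k$. By (5) and (9), $\inf_k t_k>0$. Finally, $d^k=s_k/t_k\to0$. ∎

**Lemma 3.2.** *Fix $i\in[m]$ and $t\in(0,1]$ with $t<\bar t$. Suppose that, along an infinite index set $\mathcal K$,*
$$\alpha_i^k\|d^k\|_{B_k}^2\ge\langle d^k,H_id^k\rangle-o(\|d^k\|^2). \tag{12}$$
*Then objective $i$ accepts $t$ for all large $k\in\mathcal K$.*

*Proof.* Taylor's formula, convexity of $g_i$, (T1), (5) and (12) give
$$\begin{aligned}F_i(x^k+td^k)-F_i(x^k)-\sigma t\ell_i^k&\le(1-\sigma)t\ell_i^k+\tfrac{t^2}2\langle d^k,H_id^k\rangle+o(\|d^k\|^2)\\&\le-\tfrac t2(\bar t-t)\,\alpha_i^k\|d^k\|_{B_k}^2+o(\|d^k\|^2).\end{aligned}$$
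The last expression is eventually negative, since $\alpha_i^k\|d^k\|_{B_k}^2\ge\alpha_{\min}a\|d^k\|^2$. ∎

The next result shows that the full step is accurate even when it is rejected. For accepted steps, the comparison with $F(x^*)$ follows [5, 8]. Rejected steps need a further argument, because $F(x^*)\preceq F(z^k)$ may fail.

**Proposition 3.1.** *Suppose that one of the following holds:*

(A) *(T2) is satisfied at every iteration;*

(B) *$m=2$ and $\epsilon<\epsilon^*$.*

*Then $\|z^k-x^*\|=o(\|d^k\|)$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the assertion holds. We may therefore assume that $w^k\to w^*$, that $\alpha^k$ converges, and that the support $\mathcal I$ of $w^k$ is constant. We may also assume that either $t_k=1$ throughout, or one fixed objective $j$ rejects the unit step throughout.

*Step 1.* By (c), there are $\mu>0$ and a ball $U$ around $x^*$ on which $\nabla^2f_{w^k}\succeq\mu I$ for large $k$. Put
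$$\xi^k:=\nabla f_{w^k}(z^k)-\nabla f_{w^k}(x^k)-B_kd^k. \tag{13}$$
By (d), $\|\xi^k\|=o(\|d^k\|)$. By (4), for $z\in U\cap D$,
$$F_{w^k}(z)\ge F_{w^k}(z^k)+\langle\xi^k,z-z^k\rangle+\tfrac\mu2\|z-z^k\|^2. \tag{14}$$
Since $z^k\to x^*$ and each $F_i$ is lower semicontinuous, passing to the limit shows that $x^*$ minimizes $F_{w^*}$ on $U\cap D$.

Define
$$c_k:=\min_{i:\,w_i^*>0}\frac{w_i^k}{w_i^*},\qquad r^k:=w^k-c_kw^*.$$
Then $r^k\succeq0$, $r^k\to0$, and $r^k$ is supported in $\mathcal I$. Taking $z=x^*$ in (14) and using $F_{w^*}(x^*)\le F_{w^*}(z^k)$, we obtain
$$\tfrac\mu2\|z^k-x^*\|^2-\|\xi^k\|\,\|z^k-x^*\|\le\sum_{i\in\mathcal I}r_i^k\big(F_i(x^*)-F_i(z^k)\big). \tag{15}$$
It remains to bound the right-hand side from above by $o(\|d^k\|^2)$.

*Step 2.* If $t_k=1$, then $z^k=x^{k+1}$, and the right-hand side of (15) is nonpositive by Lemma 3.1. Otherwise, we use
$$F_i(x^*)-F_i(z^k)\le F_i(x^k)-F_i(z^k)\le|\ell_i^k|+\tfrac L2\|d^k\|^2.$$
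Since $r^k\to0$, it suffices to prove that
$$|\ell_i^k|=O(\|d^k\|^2)\quad\text{for all }i\in\mathcal I. \tag{16}$$
By (10), $\pi_k=O(\|d^k\|^2)$. In case (A), (16) therefore follows from (T2).

In case (B), (16) holds for $i=j$ by (10). It holds for the other index $i$ by (6), provided that $w_i^*>0$. Suppose instead that $w_i^*=0$. Then $\alpha_j^kw_j^k=\lambda_j^k\to1$, and (d) gives
$$\alpha_j^k\|d^k\|_{B_k}^2=\langle d^k,H_jd^k\rangle+o(\|d^k\|^2).$$
Since $\bar t>1$, Lemma 3.2 shows that objective $j$ eventually accepts the unit step. This contradicts the choice of $j$. ∎

### 3.2 Asymptotic rate

**Theorem 3.1.** *Suppose that Assumption 1 holds, together with (A) or (B). Then:*

(i) *$e^{k+1}=(1-t_k)e^k+o(\|e^k\|)$.*

(ii) *For all large $k$, $t_{k-1}<1$ implies $t_k\ge t_\epsilon$.*

(iii) *$\limsup_k\|e^k\|^{1/k}\le1-t_\epsilon$.*

(iv) *If $\epsilon<\epsilon^*$, then eventually no two consecutive unit steps are rejected, and the convergence is two-step superlinear.*

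*Proof.* (i) Proposition 3.1 says that $e^k+d^k=o(\|d^k\|)$. Hence $d^k=-e^k+o(\|e^k\|)$, which gives (i).

(ii) Consider the indices $k$ with $t_{k-1}<1$. For these, $1-t_{k-1}\ge1-\gamma>0$. By (i), the unit vectors along $e^k$ and $e^{k-1}$ differ by $o(1)$. The same is then true of $\hat d:=d^k/\|d^k\|$ and $\hat s:=s_{k-1}/\|s_{k-1}\|$. By (b) and (11), for every $i$,
$$\alpha_i^k\|\hat d\|_{B_k}^2=\alpha_i^k\|\hat s\|_{B_k}^2+o(1)\ge\frac{\langle s_{k-1},y_i^{k-1}\rangle}{\|s_{k-1}\|^2}+o(1)=\langle\hat d,H_i\hat d\rangle+o(1).$$
Thus (12) holds for every objective, and Lemma 3.2 applies with $t=t_\epsilon$.

(iii) Put $\rho_k:=\|e^{k+1}\|/\|e^k\|$ and fix $q\in(1-t_\epsilon,1)$. By (i), (ii) and $\inf_k t_k>0$, for all large $k$,
$$\rho_k\le1,\qquad\rho_k\le q^2\ \text{ if }t_k=1,\qquad\rho_k\le q\ \text{ if }t_{k-1}<1.$$
Let $\iota_k=1$ if $t_k=1$, and $\iota_k=0$ otherwise. The three bounds imply $\rho_k\le q^{1+\iota_k-\iota_{k-1}}$. Multiplying these inequalities gives $\|e^k\|\le Cq^k$.

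(iv) Here $t_\epsilon=1$. By (ii), at least one of $t_k$ and $t_{k+1}$ equals one for large $k$. By (i), $\rho_k\rho_{k+1}\to0$. ∎

**Remark 3.1.** If $\liminf_k\min_i\lambda_i^k>0$, then by (6), (T2) holds automatically for some $\Gamma$ and all large $k$. In that case Theorem 3.1 applies to the test of [8] alone, for any $m$.

**Remark 3.2.** A shortened step leaves the direction of the error asymptotically unchanged. The next scalings are therefore measured along the correct direction. Arguments over two successive steps are familiar from the treatment of the Maratos effect [4]. Here the line search remains monotone and no correction step is computed.

## 4 Sharpness of the results

In this section $g_i=0$, so $\pi_k=\|d^k\|_{B_k}^2$. We take $\alpha_{\min}\le1\le\alpha_{\max}$.

### 4.1 The tolerance

**Theorem 4.1.** *Let $\epsilon\in(0,1)$ and $\Gamma\ge1+\epsilon$. Suppose that $t_\epsilon<1$ and that $\bar t$ is not a power of $\gamma$. Consider*
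$$f_1(v,u)=\tfrac12(v+1)^2+\tfrac12u^2,\qquad f_2(v,u)=\tfrac12(v-1)^2+\tfrac12u^2,$$
*with $B_k=I$, $x^0=(0,1)$ and initial dual point $(0,1)$. Solve each dual problem by the projected gradient method with a sufficiently small constant stepsize. Start it from the previous dual point, and stop it as soon as (T1) holds.*

*Then (T2) and Assumption 1 hold, and the distance from $x^k$ to the Pareto set is exactly $(1-t_\epsilon)^k$.*

*Proof.* Here $\alpha_i^k=1$. Write $\lambda=(\frac{1+\nu}2,\frac{1-\nu}2)$ and $\zeta:=-\nu-v$. The trial direction is $d=(\zeta,-u)$, and
$$\pi=\zeta^2+u^2,\qquad\ell_1=-\pi+(1-\nu)\zeta,\qquad\ell_2=-\pi-(1+\nu)\zeta.$$
The dual objective is $\pi/2$. A gradient step in $\nu$ with stepsize $1-q\in(0,1)$ replaces $\zeta$ by $q\zeta$. An outer step with $t\in(0,1)$ keeps $\nu$ fixed and multiplies both $\zeta$ and $u$ by $1-t$. Both operations preserve the relations
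$$0\le v<-\nu\le1,\qquad u>0,$$
which hold initially. In particular, the projection is never active.

Put $\varrho:=(1-\nu)\zeta/\pi>0$. Test (T1) is equivalent to $\varrho\le\epsilon$. It implies (T2), since $\nu\le0$ gives $\ell_2\ge-(1+\varrho)\pi$.

Initially $\varrho=1$. An outer step multiplies $\varrho$ by $1/(1-t)>1$. An inner step multiplies it by at least $q^2$, because $1-\nu=1+v+\zeta$ and $\pi$ decreases. Repeated inner steps drive $\varrho$ to zero. Hence, as long as the outer steps are shorter than one, every inner solve ends with
$$q^2\epsilon<\varrho\le\epsilon. \tag{17}$$

By (8), the accepted steps are those with $t\le2(1-\sigma)(1-\varrho)$. The hypotheses give $t_\epsilon<\bar t<t_\epsilon/\gamma$. Choose $q$ so close to one that $2(1-\sigma)(1-q^2\epsilon)<t_\epsilon/\gamma$. By induction, $t_k=t_\epsilon$ for all $k$, and so $u^k=(1-t_\epsilon)^k$.

The sequence $v^k$ increases in $[0,1]$, so $x^k$ converges. The Pareto set is $[-1,1]\times\{0\}$. The other parts of Assumption 1 hold because all Hessians equal $I$. ∎

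**Remark 4.1.** For $\epsilon>1/2$, no other monotone stepsize rule can help. Choose $q$ with $2q^2\epsilon>1$. By (17), any step that does not increase $f_1$ satisfies $t\le2(1-\varrho)<1$. Hence $u^{k+1}\ge(2q^2\epsilon-1)u^k$.

**Remark 4.2.** The tolerances $0.2$ and $0.8$ appearing in [8] lie on opposite sides of the threshold. For $\sigma=10^{-4}$ and $\gamma=1/2$, the worst-case factors under Assumption 1, (T1) and (T2) with $\Gamma=2$ are $0$ and $3/4$, respectively.

### 4.2 The number of objectives

Under (T1) alone, an objective may carry a vanishing weight while it decreases to first order. Such a weight can move $z^k$ by an amount comparable to $\|d^k\|$, and so prevent successive directions from aligning. Both examples below use this effect. They extend to larger $m$ by repeating an objective with weight zero.

**Proposition 4.1.** *Let $\epsilon\in(0,1)$, $\sigma<1/2$ and $\gamma\le1/2$. There is a problem with $m=3$ and a run satisfying (T1) and Assumption 1 for which $t_k=\gamma$ for all $k$ and the convergence factor is positive.*

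*Proof.* Since $2\gamma(1-\sigma)<1$, we can choose $p>1$ such that
$$\kappa:=1-\frac{1-\gamma}{p^2}>2\gamma(1-\sigma).$$
Note that $\gamma<\kappa<1$. For small $\delta>0$, let
$$f_1=\tfrac12(x_1^2+\delta x_2^2),\qquad f_2=\tfrac12(\delta x_1^2+x_2^2),\qquad f_3=-x_1-x_2.$$
We describe the even iterations. The odd ones are obtained by exchanging the two coordinates and the first two objectives. All $O(\delta)$ terms below are uniform in $k$.

Suppose that $x^k=-r(1,p)$ with $0<r\le1$, and that the first coordinate of $s_{k-1}$ is larger in modulus than the second. These conditions can be arranged for $k=0$. Take $B_k=\nabla^2f_1$. Then $\alpha_1^k=1$, $\alpha_2^k\le1$ and $\alpha_3^k=\alpha_{\min}$. The dual point $\lambda^k=(1-\theta,0,\theta)$ gives
$$d^k=(1-\theta)\,r\,(1,p)+\frac{\theta}{\alpha_{\min}}\,(1,1/\delta).$$
Choose $\theta$ so that $x^k+\gamma d^k$ is a multiple of $(p,1)$. This is the linear equation
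$$\frac{\gamma\theta}{\alpha_{\min}}\Big(\frac p\delta-1\Big)=(p^2-1)\,r\,(1-\gamma+\gamma\theta).$$
Its solution satisfies $0<\theta=O(\delta r)$. Consequently,
$$d^k=r\,(1,\kappa p/\gamma)+O(\delta r),\qquad x^k+\gamma d^k=-r\Big(\frac{1-\gamma}p+O(\delta)\Big)(p,1). \tag{18}$$

It follows that
$$\pi_k=r^2(1+O(\delta)),\quad\ell_1^k=-r^2(1+O(\delta)),\quad\ell_2^k=-r^2\big(\kappa p^2/\gamma+O(\delta)\big),\quad\ell_3^k\le-2r.$$
Thus (T1) holds for small $\delta$. Objectives 1 and 3 accept the unit step. For objective 2, the bound (8) equals $2(1-\sigma)\gamma/\kappa+O(\delta)$, which lies in $(\gamma,1)$. Hence $t_k=\gamma$.

Since $\kappa p/\gamma>1$, (18) reproduces the induction hypothesis with the coordinates exchanged. Therefore $x^k\to0$ with factor $(1-\gamma)/p+O(\delta)$. Finally, $\nabla^2f_{w^k}=(1-\theta)B_k$ with $\theta\to0$, and the quotients in (3) are at most one. So Assumption 1 holds. ∎

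The limit in Proposition 4.1 has more than one multiplier. The next example has a unique multiplier and a constant preconditioner, and it applies to all line search parameters.

**Theorem 4.2.** *Let $\epsilon,\sigma,\gamma,q\in(0,1)$. There are five strongly convex quadratics on $\mathbb R^4$, safeguards that are never active, and a run with $B_k=I$ such that:*

(i) *(T1) and Assumption 1 hold;*

(ii) *the gradients at the limit are affinely independent;*

(iii) *the convergence factor exceeds $q$.*

*Proof.* *Step 1: the problem.* Put $\eta:=\epsilon/10$. Choose $t=\gamma^j$ with $j\ge1$ so small that
$$t<\bar t,\qquad t/\sqrt\gamma<2(1-\sigma),\qquad\rho:=1-\frac t{1-2\eta}>q.$$
Let $p^k:=(1,1)+(-1)^k\eta\,(1,-1)$. Let $S_1$ and $S_2$ be the symmetric $2\times2$ matrices with eigenvalues $\beta\in(0,1)$ and $1$ such that $S_1p^1=\beta p^1$ and $S_2p^0=\beta p^0$. Write $R_i(p):=\langle p,S_ip\rangle/\|p\|^2$. If $\phi>0$ is the angle between $p^0$ and $p^1$, then
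$$R_1(p^1)=R_2(p^0)=\beta,\qquad R_1(p^0)=R_2(p^1)=h:=\beta+(1-\beta)\sin^2\phi.$$
The ratio $\beta/h$ takes every value in $(0,1)$. Choose $\beta$ so that $2(1-\sigma)\beta/h=t/\sqrt\gamma$.

For $x=(u,v)\in\mathbb R^2\times\mathbb R^2$ and $i=1,2$, define
$$f_i=v_i+\tfrac12\langle u,S_iu\rangle+\tfrac12\|v\|^2,\qquad f_3=\tfrac32\|x\|^2-f_1-f_2,\qquad f_{3+i}=\tfrac12\|x\|^2-u_i.$$
All Hessians lie between $\beta I$ and $3I$. Take $\alpha_{\min}\le\beta/3$ and $\alpha_{\max}\ge3/\beta$. The gradients at $0$ are affinely independent. The unique multiplier there is $w^*=(\frac13,\frac13,\frac13,0,0)$, and $\nabla^2f_{w^*}=I$.

*Step 2: the iterates.* Put $a_i^k:=R_i(p^{k-1})$ for $i=1,2$. Put also $a_3^k:=3-h-\beta\ge1$ and $a_4^k=a_5^k:=1$. Define successively
$$d_u^k:=\rho^kp^k,\qquad u^k:=-t\sum_{l\ge k}d_u^l,$$
$$d_{v_i}^k:=-a_i^k\|d_u^k\|^2-\langle u^k,S_id_u^k\rangle\quad(i=1,2),\qquad v^k:=-t\sum_{l\ge k}d_v^l.$$
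Then $x^{k+1}=x^k+td^k$, and both $v^k$ and $d_v^k$ are $O(\rho^{2k})$. Summing the geometric series gives
$$u^k+d_u^k=\eta\rho^k\Big[(2,2)+(-1)^k\Big(1-\frac t{1+\rho}\Big)(1,-1)\Big]. \tag{19}$$
Both entries of this vector lie in $[\eta\rho^k,3\eta\rho^k]$. In particular,
$$\langle u^k+d_u^k,d_u^k\rangle\le3\eta\|d_u^k\|^2.$$
The sequence $x^k$ converges to $0$ with factor $\rho$. We show that it is a run of Algorithm 1 when started at a sufficiently large index. Along it, (3) gives $\alpha_i^k=a_i^k+o(1)$ and $\alpha_1^k+\alpha_2^k+\alpha_3^k=3$.

*Step 3: the dual points.* Consider the five linear equations
$$\nabla f_w(x^k)=-d^k,\qquad\sum_iw_i\alpha_i^k=1.$$
With $x^k$ and $d^k$ replaced by zero, this system is uniformly invertible and has the solution $w^*$. Hence it has a solution $w^k=w^*+O(\rho^k)$. The $u$-block of the system gives
$$(w_4^k,w_5^k)=u^k+d_u^k+O(\rho^{2k}),$$
which is positive for large $k$ by (19). Thus $\lambda_i^k:=\alpha_i^kw_i^k$ defines a trial pair, and Assumption 1 holds.

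*Step 4: the test and the line search.* By construction,
$$\ell_i^k=-(a_i^k+o(1))\pi_k\quad(i=1,2).$$
Since $\ell_1^k+\ell_2^k+\ell_3^k=3\langle x^k,d^k\rangle$, we obtain
$$\ell_3^k\le-(a_3^k-9\eta+o(1))\pi_k\le-(1-0.9\epsilon+o(1))\,a_3^k\pi_k.$$
Moreover, $\ell_4^k,\ell_5^k\le-\rho^k/2$, whereas $\pi_k=O(\rho^{2k})$. So (T1) holds for large $k$.

For one of objectives 1 and 2, according to the parity of $k$, the bound (8) equals $t/\sqrt\gamma+o(1)$. For the other it equals $2(1-\sigma)h/\beta+o(1)$, which is larger. For objective 3 it is at least $\bar t+o(1)$. For objectives 4 and 5 it tends to infinity. The largest accepted power of $\gamma$ is therefore $t$. ∎

## 5 Selection of the preconditioner

Assumption 1(d) involves weights that are unknown when $B_k$ is chosen. We now verify it for two explicit choices, of the kind proposed in [7]. Put
$$\hat w^k:=\frac{w^k}{\|w^k\|_1},\qquad G_k:=\int_0^1\nabla^2f_{\hat w^k}(x^k+\tau s_k)\,d\tau,\qquad\hat y_k:=G_ks_k=\sum_i\hat w_i^ky_i^k.$$
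The two choices are
$$B_{k+1}=\nabla^2f_{\hat w^k}(x^{k+1}), \tag{H}$$
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{\langle s_k,B_ks_k\rangle}+\frac{\hat y_k\hat y_k^\top}{\langle s_k,\hat y_k\rangle}. \tag{Q}$$

**Assumption 2.** There are $\mu,L>0$ with $\mu I\preceq\nabla^2f_i\preceq LI$ on $\mathbb R^n$ for all $i$. Moreover, $\alpha_{\min}\le\mu/L$ and $\alpha_{\max}\ge L/\mu$.

Under this assumption, both choices give $\mu\|s_{k-1}\|^2\le\|s_{k-1}\|_{B_k}^2\le L\|s_{k-1}\|^2$ for $k\ge1$. The safeguards in (3) are then inactive.

### 5.1 Auxiliary estimates

We use the potential function of Byrd and Nocedal [2]. For $H,B\succ0$ and $s\ne0$, let $q:=\|s\|_B^2/\|s\|_H^2$, and define
$$\psi_H(B):=\operatorname{tr}(H^{-1}B)-\log\det(H^{-1}B)-n,$$
$$\chi_H(B,s):=\frac{\|(B-qH)s\|_{H^{-1}}^2}{\|s\|_B^2}+q-1-\log q.$$
Both quantities are nonnegative. The trace and determinant formulas for (Q) give
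$$\psi_H(B_{k+1})=\psi_H(B_k)-\chi_H(B_k,s_k)+\chi_H(G_k,s_k).$$
Since $\mu I\preceq G_k\preceq LI$, we have $\chi_H(G_k,s_k)\le C\|G_k-H\|$. Hence
$$\psi_H(B_N)+\sum_{k<N}\chi_H(B_k,s_k)\le\psi_H(B_0)+C\sum_{k<N}\|G_k-H\|. \tag{20}$$

Let $\mathcal K_M:=\{k:\chi_I(B_k,s_k)\le M\}$. For both (H) and (Q),
$$\#\{k<N:\ k\notin\mathcal K_M\}\le CN/M. \tag{21}$$
For (Q) this follows from (20) with $H=I$. For (H), the numbers $\chi_I(B_k,s_k)$ are bounded. On $\mathcal K_M$, the definition of $\chi_I$, (5) and (9) give
$$\|B_kd^k\|\le C_M\|d^k\|,\qquad\|d^k\|^2\le C_M\pi_k,\qquad t_k\ge1/C_M. \tag{22}$$

### 5.2 Convergence analysis

**Theorem 5.1.** *Let Assumption 2 hold. Let Algorithm 1 use (T1) and either (H) or (Q), with any $x^0\in D$ and $B_0\succ0$.*

(i) *The iterates converge R-linearly to a Pareto solution $x^*$.*

(ii) *Suppose that $x^*$ has exactly one multiplier $w^*$. In case (Q), suppose also that the Hessians are locally Hölder continuous and the $g_i$ are semialgebraic. Then $w^k\to w^*$ and Assumption 1 holds.*

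*Under the hypotheses of (ii), all conclusions of Theorem 3.1 therefore hold if (T2) is imposed, or if $w^*$ has no zero entry, or if $m=2$ and $\epsilon<\epsilon^*$.*

*Proof.* (i) We use the merit function
$$u_0(x):=\sup_{z\in D}\min_i\{F_i(x)-F_i(z)\}$$
of [18]. It is finite and nonnegative on $D$. By (7) and (T1),
$$u_0(x^{k+1})\le u_0(x^k)-\sigma(1-\epsilon)\alpha_{\min}t_k\pi_k. \tag{23}$$

Fix $M$ so that the right-hand side of (21) is at most $N/2$, and let $k\in\mathcal K_M$. The vector $\xi^k$ in (13) belongs to $\partial F_{w^k}(z^k)$, and $\|\xi^k\|^2\le C\pi_k$ by (22). The function $F_{w^k}$ is strongly convex with modulus at least $\mu/\alpha_{\max}$. Also, $F_{w^k}(x^k)-F_{w^k}(z^k)\le\pi_k$ by convexity of the $f_i$. Therefore
$$\frac{u_0(x^k)}{\alpha_{\max}}\le F_{w^k}(x^k)-\inf_DF_{w^k}\le\pi_k+C\|\xi^k\|^2\le C\pi_k.$$
By (22) and (23), $u_0$ decreases by a fixed factor on $\mathcal K_M$, and it never increases. Hence $u_0(x^k)$ decays geometrically.

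If $F(x)\preceq F(x^k)$, strong convexity at the midpoint of $x$ and $x^k$ gives
$$\tfrac\mu8\|x-x^k\|^2\le u_0(x^k). \tag{24}$$
Taking $x=x^l$ with $l>k$ proves R-linear convergence to some $x^*$. By lower semicontinuity, $F(x^*)\preceq F(x^k)$. By (24), any $x$ with $F(x)\preceq F(x^*)$ equals $x^*$. So $x^*$ is a Pareto solution.

(ii) *Step 1: stability of the multiplier.* For $\tau>0$, let $\varphi(\tau)$ be the supremum of $\|w-w^*\|$ over all $w\in\Delta_m$ for which there are $z\in D$ and $\zeta\in\partial g_w(z)$ with
$$\|z-x^*\|\le\tau,\qquad\|\nabla f_w(x^*)+\zeta\|\le\tau.$$
As $\tau\to0$, the subgradient inequality and lower semicontinuity of the $g_i$ show that every cluster point of such $w$ is a multiplier at $x^*$. By uniqueness, $\varphi(\tau)\to0$. Dividing (4) by $\|w^k\|_1$ yields
$$\|\hat w^k-w^*\|\le\varphi\big(C(\|e^k\|+\|d^k\|+\|B_kd^k\|)\big). \tag{25}$$
Put $H:=\nabla^2f_{w^*}(x^*)$. By (22) and (25), $\hat w^k\to w^*$ and $G_k\to H$ along every $\mathcal K_M$.

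*Step 2: the preconditioner.* In case (H), some $\mathcal K_M$ contains all indices. Hence $\hat w^k\to w^*$ and $B_k\to H$.

In case (Q), the matrices $G_k$ are bounded and $M$ in (21) is arbitrary. It follows that $\sum_{k<N}\|G_k-H\|=o(N)$. By (20), $\psi_H(B_k)=o(k)$, and therefore $\|B_k\|+\|B_k^{-1}\|\le\exp(o(k))$. By (5) and (9), also $1/t_k\le\exp(o(k))$. Since $\|s_k\|$ decays geometrically, so does the argument of $\varphi$ in (25).

The function $\varphi$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function tending to zero as $\tau\downarrow0$ is $O(\tau^\nu)$ for some $\nu>0$ [1]. Thus $\hat w^k\to w^*$ geometrically. Hölder continuity of the Hessians now gives $\sum_k\|G_k-H\|<\infty$. By (20), $B_k$ and $B_k^{-1}$ are bounded, and $\chi_H(B_k,s_k)\to0$.

In both cases, Assumption 1(b) holds and $\|(B_k-H)d^k\|=o(\|d^k\|)$.

*Step 3: the normalization.* Since the safeguards are inactive,
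$$1=\sum_iw_i^k\alpha_i^k=\|w^k\|_1\,\frac{\sum_i\hat w_i^k\langle s_{k-1},y_i^{k-1}\rangle}{\|s_{k-1}\|_{B_k}^2}.$$
The numerator and the denominator both equal $(1+o(1))\|s_{k-1}\|_H^2$. For the denominator in case (Q), this follows from $B_ks_{k-1}=G_{k-1}s_{k-1}$. Hence $\|w^k\|_1\to1$ and $w^k\to w^*$. This gives (c) and (d), while (e) was noted after Assumption 2.

The final assertion follows from Theorem 3.1 and Remark 3.1. ∎

**Remark 5.1.** The hypotheses on $g_i$ cover $\ell_1$ regularization, structured $\ell_1$ regularization and linear constraints, which are the three classes considered in [8]. If $m=2$ and $g_i=0$, the multiplier is unique unless $x^*$ minimizes both objectives.

**Remark 5.2.** The slow examples also apply to (H) and (Q). In Theorem 4.1, both updates give $B_k=I$.

In Theorem 4.2, the required inequalities hold with fixed relative margins. The same iterates are therefore admissible whenever $\|B_k-I\|$ stays below a small constant. Moreover, $\hat w^k=w^*+O(\rho^k)$ still holds, because $\nabla f_{\hat w^k}(0)=O(\rho^k)$. If the run starts from $I$ at a sufficiently large index, induction keeps $B_k$ close to $I$. This is immediate for (H), and follows from (20) with $H=I$ for (Q).

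## 6 Conclusions

The tolerance in the dual subproblem of the preconditioned proximal Barzilai–Borwein method need not tend to zero. For two objectives, the stopping test of Chen and Yang preserves two-step superlinear convergence below the threshold $\epsilon^*$, and can lose it above. With more objectives, vanishing weights can destroy superlinear convergence at every positive tolerance. A complementarity test removes this obstruction and gives the sharp worst-case factor $1-t_\epsilon$, independently of the conditioning and of the number of objectives.

These rates are asymptotic and count outer iterations of the full-space method. They do not bound the work of the dual solver, and they do not cover the subspace variant of [8]. We have not settled sharpness when $\bar t$ is a power of $\gamma$. It also remains open whether (T1) alone suffices for three or four objectives when the multiplier is unique.
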